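# Conditioning on HWE in Association Studies: Valid with Three Alleles, One and a Half Degrees of Freedom with Two

Claude

*Autonomous unpublished manuscript*

**Running title:** Exploiting HWE without Assuming It

## Summary

Hardy–Weinberg equilibrium (HWE) in controls can increase the power of a case-control test, but tests that assume it produce false positives when it fails. Boehringer and Holzmann proposed to condition Pearson's statistic on the HWE statistic of the controls. We ask whether their test keeps its level under all departures from HWE, and how much any test that does so can gain. Both answers depend on the number $L$ of alleles.

For $L\ge3$ the conditional test is valid at every level. For a single nucleotide polymorphism (SNP) it is not: as $\alpha\to0$, its size is asymptotic to an explicit multiple of $\alpha(\log 1/\alpha)^{1/4}$.

At small levels, the best valid test has the worst-case power of a $\chi^2$-test with $L-1$ degrees of freedom if $L\ge3$, and with $3/2$ degrees of freedom if $L=2$. Pearson's test has $L(L+1)/2-1$. A dual test, which conditions on the pooled sample, attains these bounds. On the models between recessive and dominant it has one degree of freedom, where the usual robust tests have at least two. We also show that at every fixed level these robust tests, Pearson's test and the conditional test can each be strictly improved at all alternatives with controls in HWE.

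## 1 Introduction

Genome wide association studies compare genotype counts of cases and controls at very small significance levels. The mode of inheritance is unknown, so a test has to spread its level over many genetic models. HWE carries information on the model, but genotyping error or population structure may disturb it at markers without any association.

Existing tests deal with HWE in three ways. First, many use only differences between cases and controls. This class contains the Armitage trend test, Pearson's test, and the robust tests MAX3 and MIN2 reviewed by Zheng et al. (2009). It also contains procedures built on the case-control difference in disequilibrium (Song and Elston, 2006; Zheng and Ng, 2008; Zhang et al., 2023). Second, the EHWE test of Chen and Chatterjee (2007) assumes HWE in controls, and loses its level otherwise. Third, some tests compromise. Luo et al. (2009) shrink a model-free estimator towards an HWE-based one. Boehringer and Holzmann (2026) refer Pearson's statistic to its conditional distribution given the HWE statistic of the controls.

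Boehringer and Holzmann note that their test is asymptotically conservative under a fixed departure from HWE, and their simulations at the 5% level agree. A fixed departure, however, is eventually detected. The difficult departures have the size of the sampling error, and for these the question of validity was left open. We answer it, and we determine the power that is compatible with validity. The two answers are linked: at a SNP, the conditional test has more power than any valid test can have.

Several of our tools are known. Conditioning on a statistic that is sufficient under the null hypothesis is classical (Lehmann and Romano, 2005, Chapter 4), and Andrews et al. (2006) maximize average power among such tests in another problem. Wang and Shete (2008) combine an association test with a test of HWE in cases. Independent side information has been used to filter hypotheses (Dai et al., 2012) and to direct an exact test towards likely alternatives (McCormack and Hoff, 2022). Kopp-Schneider et al. (2020) show that possibly biased information gives no gain if a uniformly most powerful test exists. To our knowledge, the dependence of validity on the number of alleles, the sharp count of degrees of freedom, and the inadmissibility of the robust tests are new.

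Section 2 introduces the limit model and states the results on size and power. Section 3 discusses their scope. All proofs are in the supplementary appendix.

## 2 Size and power of conditional tests

### 2.1 Reparametrization of the genotype table

Consider a marker with $L\ge2$ alleles, typed in $N_1$ controls and $N_2$ cases. Put $N=N_1+N_2$, hold $c=N_1/N\in(0,1)$ fixed, and set
$$k=L-1,\qquad m=L(L-1)/2,\qquad a=\sqrt c,\qquad b=\sqrt{1-c},\qquad \kappa=b/a .$$
Let $\hat\pi_1,\hat\pi_2,\hat\pi$ be the genotype frequencies in controls, cases and the pooled sample. Write $\rho(\cdot)$ for the linear map from genotype to allele frequencies, and $f(\rho)$ for the HWE distribution with allele frequencies $\rho$. Products, quotients and roots of vectors are taken coordinatewise. Define
$$\Delta_N=ab\sqrt N\,\frac{\hat\pi_2-\hat\pi_1}{\sqrt{\hat\pi}},\qquad S_N=\sqrt N\,\frac{\hat\pi-f(\rho(\hat\pi))}{\sqrt{\hat\pi}} .$$
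The vector $S_N$ lies in the $m$-dimensional space $\mathcal D(\hat\pi)$, where $\mathcal D(\pi)=\{y:\rho(\sqrt\pi\,y)=0\}$. Let $D_N$ be the orthogonal projection of $\Delta_N$ on this space, and let $X_N=\Delta_N-D_N$. Then $|\Delta_N|^2$ is Pearson's statistic and $|X_N|^2$ is the trend statistic. The vector $D_N$ measures dominance, and $S_N$ measures pooled disequilibrium.

Near HWE these statistics converge to independent vectors
$$X\sim N_k(\delta,I),\qquad D\sim N_m(\mu,I),\qquad S\sim N_m(h,I).\tag{1}$$
The standardized disequilibria of controls and cases are
$$U=aS-bD,\qquad V=bS+aD .$$
Pearson's statistic becomes $T=|X|^2+|D|^2$, and the EHWE statistic becomes $T^*=|X|^2+|V|^2$. Since $(U,V)$ is an orthogonal transform of $(S,D)$,
$$T-|U|^2=T^*-|S|^2.\tag{2}$$

The hypothesis of homogeneity is $H:\delta=0,\ \mu=0$, with $h$ arbitrary. We write $P_h$ for its distributions, and for expectations under them. A test $\psi$, possibly randomized, is **valid** at level $\alpha$ if $P_h\psi\le\alpha$ for all $h$.

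Power is evaluated when the controls are in HWE. This means that $U$ has mean zero, or $h=\kappa\mu$. We write $Q_\theta$ for this distribution, where $\theta=(\delta,\mu)$. With $W=(X,V)$ and $\vartheta=(\delta,\mu/a)$,
$$\frac{dQ_\theta}{dP_0}=\exp\big(\langle\vartheta,W\rangle-|\vartheta|^2/2\big).\tag{3}$$
We call a test **difference-based** if it is a function of $(X,D)$.

### 2.2 Conditional tests

For $u\ge0$ let $q(u)$ be the upper $\alpha$-quantile of the independent sum $\chi^2_k+c\,\chi^2_m(\kappa^2u^2)$. The function $q$ is continuous, strictly increasing and unbounded. The **conditional test** and the **dual test** are
$$\psi_{\rm c}=1\{T>q(|U|)\},\qquad \psi_{\rm d}=1\{T^*>q(|S|)\}.$$
For $L=2$, $\psi_{\rm c}$ is the test of Boehringer and Holzmann. For $L\ge3$ it is the direct extension.

Under $P_0$ we have $D\mid U\sim N(-bU,cI)$, so $P_0\psi_{\rm c}=\alpha$. Under every $P_h$ we have $V\mid S\sim N(bS,cI)$, so
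$$P_h\psi_{\rm d}=\alpha\qquad\text{for all }h .$$
The dual test thus uses the same critical values as the conditional test and needs no assumption on $h$.

Put $\beta(h)=P_h\psi_{\rm c}$. On a table, $\psi_{\rm d}$ is computed from $(X_N,D_N,S_N)$. The test $\psi_{\rm c}$ is computed with $|U|^2$ replaced by the HWE $\chi^2$-statistic of the controls.

**Proposition 1.**

(a) *Let the genotype distributions of the two groups be $f(\rho_N)+d_i/\sqrt N+o(N^{-1/2})$, $i=1,2$, where $\rho_N\to\rho$ and $\pi=f(\rho)$ is positive. Let $\Pi$ be the orthogonal projection on $\mathcal D(\pi)$. The rejection probabilities of both tests converge to those in (1), with*
$$\mu=ab\,\Pi\frac{d_2-d_1}{\sqrt\pi},\qquad \delta=ab\,(I-\Pi)\frac{d_2-d_1}{\sqrt\pi},\qquad h=\Pi\frac{cd_1+(1-c)d_2}{\sqrt\pi}.$$

(b) *Let $\mathcal K$ be a compact set of positive genotype distributions with an HWE distribution in its interior. Under $H$, the supremum over $\mathcal K$ of the rejection probability of the conditional test converges to $\sup_h\beta(h)$. The rejection probability of the dual test converges to $\alpha$ uniformly on $\mathcal K$.*

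**Remark 1.** Bounds on the power of all tests in (1) also apply to tables. The local model with fixed pooled allele frequencies is asymptotically normal with limit (1). Hence every limit of power functions is the power function of a test in (1) (van der Vaart, 1998, Theorem 15.1).

**Remark 2.** The statistic $S_N$ depends only on the genotype totals. Calibrating $|X_N|^2+|aD_N+bS_N|^2$ by permuting the case-control labels therefore gives a version of the dual test that is valid in finite samples. Langaas and Bakke (2013) describe the exact enumeration for SNPs.

### 2.3 Size

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Set
$$\ell=\log(1/\alpha),\qquad J(y)=\int_0^\infty w^{-1/2}\phi(w-y)\,dw,\qquad M=\max_yJ(y)\approx1.02 .$$

**Theorem 1.**

(a) *If $L\ge3$, then $\beta(h)$ is a nonincreasing function of $|h|$, for all $\alpha$ and $c$. In particular, the conditional test is valid.*

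(b) *If $L=2$, then for every $c$, as $\alpha\to0$,*
$$\sup_h\beta(h)\sim M\left(\frac{1-c}{2(1+c)}\right)^{1/4}\alpha\,\ell^{1/4}.$$

(c) *If $L=2$, then for every $\alpha\in(0,1)$ the conditional test is invalid for all sufficiently small $c$.*

**Remark 3.** The threshold at three alleles is geometric. Given $T$, the vector $(X,D)$ is uniform on a sphere. Its projection $D$ has a unimodal density exactly when $X$ has at least two coordinates. For a SNP the projection has the U-shaped arcsine density. The worst case in (b) occurs at $|h|=\kappa\sqrt{q(0)}+O(1)$, where a large chance difference between the groups can make the controls appear to be in HWE.

### 2.4 Power at small levels

For real $\nu>0$, the upper $\alpha$-quantile of $\chi^2_\nu$ equals $t_\nu+O(1)$ as $\alpha\to0$, where
$$t_\nu=2\ell+(\nu-2)\log\ell .$$
Let $\mathcal C$ be a cone of alternatives, by default the whole space. We say that a family of tests $\psi_\alpha$ **has $\nu$ degrees of freedom** on $\mathcal C$ if
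$$\inf_{\theta\in\mathcal C,\ |\theta|=r}Q_\theta\psi_\alpha=\Phi\big(r-\sqrt{t_\nu}\big)+O(\ell^{-1/2})\tag{4}$$
as $\alpha\to0$, uniformly for $r-\sqrt{2\ell}$ in bounded sets. It has *at least* $\nu$ if (4) holds with $\le$, and *at most* $\nu$ if (4) holds with $\ge$.

A change in $\nu$ alters the main term by order $\ell^{-1/2}\log\ell$, so (4) determines $\nu$. Each degree of freedom adds $\log\ell$ to the required noncentrality $r^2$, which is proportional to the sample size. The definition agrees with the usual one for $\chi^2$-tests (Lemma 2). In particular, Pearson's test has $k+m=L(L+1)/2-1$ degrees of freedom.

**Theorem 2.** *Let $\nu^*=3/2$ if $L=2$, and $\nu^*=L-1$ if $L\ge3$.*

(a) *Every valid family has at least $\nu^*$ degrees of freedom. The dual test has exactly $\nu^*$.*

(b) *The conditional test has $L-1$ degrees of freedom for every $L$.*

(c) *Let $L=2$ and $\mathcal C=\{r(\sin\gamma,\cos\gamma):r>0,\ \gamma\in I\}$, where $I\subset(0,\pi)$ is a closed interval of positive length. On $\mathcal C$ the dual test has one degree of freedom, which is the least possible even if $\theta$ is known. Every valid difference-based family has at least two.*

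For $L\ge3$, the conditional test is therefore both valid and minimax to this order, and all $m$ degrees of freedom for dominance are saved. For a SNP, its loss of level has the smallest order that its power allows.

**Corollary 1.** *Let $L=2$. If a family of tests has at most one degree of freedom, then $\sup_hP_h\psi_\alpha\ge C^{-1}\alpha\,\ell^{1/4}$ for some constant $C$ and all small $\alpha$.*

**Remark 4.** The half degree of freedom has a simple source. The statistic $S$ locates $\mu$ up to a bounded error, and on the circle $|\theta|=r$ this usually locates $|\delta|$ as well. Near $\delta=0$, however, $\mu$ changes by only $O(1)$ while $\delta$ runs through an interval of length $\sqrt r$. The level has to be shared among about $\sqrt r$ alternatives. Without $S$ it has to be shared among about $r$.

**Remark 5.** For genotype scores $(0,x,1)$, the ratio $\delta/|\theta|$ is the correlation between the score and the allele count. It is positive for $0\le x\le1$. At a given allele frequency, the models from recessive to dominant thus form a cone as in (c).

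### 2.5 Power at a fixed level

A gain is also available without letting $\alpha\to0$. Call a test *even* if it is unchanged by $(X,D,S)\mapsto(-X,-D,-S)$. The usual two-sided tests are even.

**Theorem 3.** *Let $\psi$ be the conditional test, or an even difference-based test that is not almost everywhere a function of $X$ alone. Then there is a test $\psi^*$ with*
$$P_h\psi^*=P_h\psi\quad\text{for all }h,\qquad Q_\theta\psi^*>Q_\theta\psi\quad\text{for all }\theta\ne0 .$$
*No such improvement exists for the trend test.*

The theorem covers Pearson's test, MAX3, MIN2, genetic model selection, and the two-sided recessive and dominant tests. The construction is explicit. Given $S$ and the line spanned by $W$, the test $\psi^*$ rejects for large $|W|$, with the same conditional null probability as $\psi$. Conditional rearrangements of this kind go back to Matthes and Truax (1967).

### 2.6 Covariates and prevalence

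Suppose that a SNP is typed in $K\ge2$ strata with a common control fraction. Stacking the statistics of the strata gives (1) with $k=m=K$. Our proofs for $L\ge3$ use only that $k\ge2$. Hence the conditional test based on the unweighted sum of the Pearson statistics is valid in this model, and it has $K$ degrees of freedom instead of $2K$.

Suppose instead that HWE holds in the population, that controls are unaffected, and that the prevalence $\omega\ne1-c$ is known. Then $h=\kappa'\mu$ with $\kappa'=(1-c-\omega)/(ab)$. Theorem 2(a) and (c) apply to the dual test built with $1/(1+\kappa'^2)$ in place of $c$, after changing the sign of $S$ if $\kappa'<0$. A wrong value of $\omega$ does not affect the level.

## 3 Discussion

We have determined when conditioning on HWE in controls is safe, and how many degrees of freedom HWE can save without being assumed. For multiallelic markers, the construction of Boehringer and Holzmann is valid and saves as many as possible. For SNPs, exchanging the roles of the control sample and the pooled sample restores validity. The exchange costs half a degree of freedom in the worst case, and none between the recessive and dominant models.

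For a SNP both effects are moderate at current levels. With $c=1/2$ and $\alpha=5\times10^{-8}$, the leading term in Theorem 1(b) is about $1.3\,\alpha$. For small $|S|$, the leading term in Lemma 1(c) has the dual test compare $T-U^2$ with about $30.4$, where $U^2$ has mean one under the alternative. Pearson's test compares $T$ with $33.6$. These figures come from the expansions, and we report no simulations.

The small-level results let $N\to\infty$ first and $\alpha\to0$ second. Their constants depend on $c$ and $L$, and may matter when there are many alleles. Theorem 3 is a statement about the limit model. We do not claim that the dual test itself beats Pearson's test at every alternative for fixed $\alpha$.

## A Supplementary appendix

Throughout, $Z$ is standard normal of the appropriate dimension and $e_1$ is a unit vector. The letter $C$ denotes constants that do not depend on $\alpha$. By definition, $q(u)$ is the upper $\alpha$-quantile of $\chi^2_k+|aZ+bue_1|^2$. Expanding the square shows that, for fixed $\alpha$,
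$$\frac{q(u)-b^2u^2}{2abu}\to z_\alpha:=\Phi^{-1}(1-\alpha)\qquad(u\to\infty).\tag{5}$$

### A.1 Proof of Proposition 1

(a) The tangent space of the HWE manifold at $\pi$ consists of the vectors $(\pi_{ij}(v_i+v_j))_{i\le j}$ with $\sum_i\rho_iv_i=0$. After division by $\sqrt\pi$, it is the orthogonal complement of $\mathcal D(\pi)$ in $(\sqrt\pi)^\perp$.

The map $\pi'\mapsto\pi'-f(\rho(\pi'))$ vanishes on the manifold. Its derivative is the identity on directions that leave the allele frequencies fixed. In the scaled coordinates its derivative is therefore $\Pi$.

The vectors $\xi_i=\sqrt{N_i}\,(\hat\pi_i-f(\rho_N))/\sqrt\pi$ are asymptotically independent and normal, with identity covariance on $(\sqrt\pi)^\perp$. Their limiting means are $ad_1/\sqrt\pi$ and $bd_2/\sqrt\pi$. By the $\delta$-method,
$$\Delta_N=a\xi_2-b\xi_1+o_P(1),\qquad S_N=\Pi(a\xi_1+b\xi_2)+o_P(1),$$
and the HWE statistic of the controls is $|\Pi\xi_1|^2+o_P(1)$. This gives (1) with $U=\Pi\xi_1$. The boundaries of both rejection regions are null sets, so the rejection probabilities converge.

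(b) Take any sequence $\pi_N\in\mathcal K$ and put $s_N=\sqrt N(\pi_N-f(\rho(\pi_N)))/\sqrt{\pi_N}$. Passing to a subsequence, we may assume that $\pi_N\to\pi$ and that either $s_N$ converges, or $|s_N|\to\infty$ and $s_N/|s_N|\to e_1\in\mathcal D(\pi)$.

In the first case, (a) gives the limits $\beta(h)$ and $\alpha$. Every $h$ arises in this way, because $\mathcal K$ has an interior HWE point.

In the second case, the HWE statistic of the controls tends to infinity in probability while $\Delta_N=O_P(1)$. So the conditional test rejects with probability tending to zero. Moreover, $S_N=s_N+O_P(1)$, and $D_N$ is asymptotically standard normal on $\mathcal D(\pi)$. Hence
$$\frac{|X_N|^2+|aD_N+bS_N|^2-b^2|S_N|^2}{2ab|S_N|}=\langle D_N,e_1\rangle+o_P(1)\xrightarrow{d}N(0,1).$$
By (5), the dual test rejects with probability tending to $\alpha$. ∎

### A.2 Bounds on the critical values

Put $p(u)=q(u)-u^2$. By (2),
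$$\psi_{\rm c}=1\{T-|U|^2>p(|U|)\},\qquad\psi_{\rm d}=1\{T-|U|^2>p(|S|)\}.\tag{6}$$

**Lemma 1.** *As $\alpha\to0$, the following hold.*

(a) *$\sup_up(u)\le t_{\nu^*}+O(1)$.*

(b) *If $L=2$ and $0<\varepsilon<1$, then $p(u)=t_1+O(1)$ uniformly in $u\le(1-\varepsilon)\kappa\sqrt{2\ell}$.*

(c) *If $L=2$ and $u$ is fixed, then $\alpha\sim b^{-1}\big(2/(\pi p(u))\big)^{1/2}e^{-p(u)/2}$. In particular, $p(u)-p(0)\to0$.*

*Proof.* The number $p(u)$ is the upper $\alpha$-quantile of $Y_u=\chi^2_k+|aZ+bue_1|^2-u^2$. Let $g(y)=e^{y/2}P(\chi^2_k>y)$ for real $y$.

Multiplying the density of $aZ+bue_1$ at $v$ by $e^{(|v|^2-u^2)/2}$ gives
$$(2\pi a^2)^{-m/2}\exp\big(-|bv-ue_1|^2/(2a^2)\big).$$
This is $b^{-m}$ times the density of $\tilde V=(ue_1+aZ)/b$. Consequently
$$P(Y_u>t)=b^{-m}e^{-t/2}\,E\,g(y_t),\qquad y_t=t+u^2-|\tilde V|^2=t+|Z|^2-\frac{|Z+aue_1|^2}{b^2}.\tag{7}$$

(a) If $k\ge2$, then $g(y)\le C(1+y_+)^{k/2-1}$. Since $y_t\le t+|Z|^2$, we get $Eg(y_t)\le Ct^{k/2-1}$ for all $u$ and all $t\ge1$.

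If $k=m=1$, then $g(y)\le\min(1,|y|^{-1/2})$. With $A=\sqrt{t+u^2}$ we have $|y_t|\ge\sqrt t\,\big|A-|\tilde V|\big|$. The density of $|\tilde V|$ is bounded uniformly in $u$, so
$$Eg(y_t)\le t^{-1/4}E\big|A-|\tilde V|\big|^{-1/2}\le Ct^{-1/4}.$$

In both cases $P(Y_u>t)\le Ct^{\nu^*/2-1}e^{-t/2}$. This is below $\alpha$ at $t=t_{\nu^*}+C'$, for a large constant $C'$.

(b) For $k=1$ we have $g(y)\sim\sqrt{2/(\pi y)}$ as $y\to\infty$. Let $t=2\ell+O(\log\ell)$. On the event $|Z|\le b\varepsilon\sqrt{\ell/2}$ we have $|Z+au|/b\le(1-\varepsilon/2)\sqrt{2\ell}$, and hence $\varepsilon\ell\le y_t\le3\ell$ for large $\ell$. The complement has probability $O(1/\ell)$, and $g\le1$. Thus $P(Y_u>t)$ lies between two constant multiples of $\ell^{-1/2}e^{-t/2}$, which gives (b).

(c) For fixed $u$ we have $y_t/t\to1$ uniformly on $|Z|\le t^{1/3}$. The complement has probability $o(t^{-1/2})$. So $Eg(y_t)\sim\sqrt{2/(\pi t)}$, and (7) gives (c). ∎

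### A.3 Proof of Theorem 1

Under $P_h$ write $S=h+Z$. The conditional test rejects exactly when $T>q(0)$ and
$$|ah+aZ-bD|<q^{-1}(T).\tag{8}$$

(a) Given $T$, the density of $D$ is proportional to $(T-|d|^2)^{k/2-1}$ on $|d|^2<T$. For $k\ge2$ this is a nonincreasing function of $|d|$.

The conditional probability of (8) is a convolution of three functions, evaluated at $ah$. They are the density of $bD$, the density of $aZ$, and the indicator of a centred ball. A convolution of nonnegative, radially nonincreasing functions is again radially nonincreasing, a special case of Anderson (1955). Indeed, each such function is a mixture of indicators of centred balls, and the volume common to two balls does not increase as their centres move apart. Integrating over $T$ proves (a), since $\beta(0)=\alpha$.

(b) Now $P_h(T>t)=e^{-t/2}$. Given $T$, the variable $bD$ has the arcsine density
$$j_A(x)=\pi^{-1}(A^2-x^2)^{-1/2},\qquad|x|<A=b\sqrt T .$$
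Put $q_0=q(0)$, and for $\xi\ge0$ let
$$A_\xi=b\sqrt{q_0+2\xi},\qquad u_\xi=q^{-1}(q_0+2\xi),\qquad G_\xi(x)=P(|x+aZ|<u_\xi).$$
Substituting $T=q_0+2\xi$ in (8) gives
$$e^{q_0/2}\beta(h)=\int_0^\infty e^{-\xi}\,(j_{A_\xi}*G_\xi)(ah)\,d\xi.\tag{9}$$
We pass to the limit in (9) by dominated convergence.

*Domination.* We first show that $u_\xi^2\le C(1+\xi)$ for small $\alpha$. By Lemma 1(b), $q(u)\ge q_0+u^2-C_1$ for $u^2\le\kappa^2\ell/2$. If $2\xi+C_1<\kappa^2\ell/2$, this yields $u_\xi^2\le2\xi+C_1$. Otherwise $q_0\le C\ell\le C'(1+\xi)$, and the claim follows from $q(u)\ge b^2u^2$, which holds for $\alpha\le1/2$.

Next,
$$\sqrt A\,j_A(x)\le\big||x|-A\big|^{-1/2},\qquad0\le G_\xi\le1,\qquad\int G_\xi=2u_\xi.\tag{10}$$
Splitting the convolution according to whether $||x|-A_\xi|\le1$ gives
$$\sqrt{A_0}\,(j_{A_\xi}*G_\xi)\le8+2u_\xi\le C(1+\xi).$$

*Pointwise limit.* By symmetry we may take $h\ge0$. Consider a sequence $\alpha\to0$, with $h$ depending on $\alpha$, such that $A_0-ah\to y\in[-\infty,\infty]$.

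For fixed $\xi>0$ we have $A_\xi-A_0\to0$, and $u_\xi\to\sqrt{2\xi}$ by Lemma 1(c). So $G_\xi$ converges, under a Gaussian envelope, to $G^0_\xi(x)=P(|x+aZ|<\sqrt{2\xi})$. Also $\sqrt A\,j_A(A-w)\to(\pi\sqrt{2w})^{-1}$ for $w>0$ as $A\to\infty$. By (10), the part of the convolution over the negative half-line vanishes in the limit, and
$$\sqrt{A_0}\,(j_{A_\xi}*G_\xi)(ah)\to\frac1{\pi\sqrt2}\int_0^\infty w^{-1/2}G_\xi^0(w-y)\,dw .$$
The limit is zero if $y$ is infinite.

*Conclusion.* With $\sigma=\sqrt{1+c}$,
$$\int_0^\infty e^{-\xi}G^0_\xi(x)\,d\xi=Ee^{-(x+aZ)^2/2}=\frac{\sqrt{2\pi}}{\sigma}\,\phi(x/\sigma).$$
Hence $\sqrt{A_0}\,e^{q_0/2}\beta(h)\to(\pi\sigma)^{-1/2}J(y/\sigma)$, where $J(\pm\infty)=0$. Every sequence has a subsequence of the kind considered, and every finite $y$ can occur. Therefore
$$\sup_h\beta(h)\sim M(\pi\sigma A_0)^{-1/2}e^{-q_0/2}.$$
Lemma 1(c) gives $\alpha\sim\sqrt{2/\pi}\,A_0^{-1}e^{-q_0/2}$. The ratio is $M\sqrt{A_0/(2\sigma)}$, and $A_0\sim b\sqrt{2\ell}$. This proves (b).

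(c) Fix $\alpha$, let $\bar F$ be the survival function of $\chi^2_1$, and let $\bar F(x_0)=\alpha$. Take $h=\tau/a$ and let $c\to0$. Then $U\to\tau-D$, and $q(u)\to x_0+u^2$ locally uniformly. Thus
$$\beta(\tau/a)\to E\,\bar F(x_0+\tau^2-2\tau D).$$
The function $\bar F$ is bounded, and smooth near $x_0$. As $\tau\to0$, the right side therefore equals
$$\alpha+\tau^2\big(\bar F'(x_0)+2\bar F''(x_0)\big)+o(\tau^2)=\alpha+\tau^2\,\frac{|\bar F'(x_0)|}{x_0}+o(\tau^2).$$
This exceeds $\alpha$ for small $\tau\ne0$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *Let $|\theta|=r>0$ and $x,t>0$.*

(a) *If $Y\sim N_n(\theta,I)$, then $0\le P(|Y|>x)-\Phi(r-x)\le C/x$.*

(b) *$Q_\theta(T-|U|^2>t)\ge\Phi(r-\sqrt t)-C/\sqrt t$.*

*Proof.* (a) Write $|Y|^2=(r+Z)^2+\Xi$, with $\Xi\sim\chi^2_{n-1}$ independent of $Z$. The lower bound is clear. If $|Y|>x$, then $|r+Z|>x-\Xi/x$. This event has probability at most $\Phi(r-x)+\Phi(-x)+2E\Xi/x$.

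(b) Let $Z=\langle(X,D)-\theta,\theta\rangle/r$, so that $T\ge(r+Z)^2$. Since $\sqrt{t+|U|^2}\le\sqrt t+|U|^2/(2\sqrt t)$, the event in (b) contains
$$\{r+Z>\sqrt t+|U|^2/(2\sqrt t)\}.$$
Under $Q_\theta$ the vector $U$ is standard normal. Given $U$, the variable $Z$ is normal with variance $1-b^2|\mu|^2/r^2\ge a^2$. So the probability that $r+Z$ lies between $\sqrt t$ and $\sqrt t+|U|^2/(2\sqrt t)$ is at most $m/(2a\sqrt{2\pi t})$. ∎

From here on $r=\sqrt{2\ell}+O(1)$. Note that changing $t_\nu$ by $O(1)$ changes $\Phi(r-\sqrt{t_\nu})$ by $O(\ell^{-1/2})$.

*Step 1: power of the two tests.* By (6), Lemma 1(a) and Lemma 2(b), both tests have at most $\nu^*$ degrees of freedom.

Now let $L=2$. Under $Q_\theta$ we have $|U|\le\kappa\sqrt{\ell/2}$ with probability $1-O(1/\ell)$. Using Lemma 1(b) instead shows that the conditional test has at most one degree of freedom.

On the cone in (c) we have $|\mu|\le(1-2\varepsilon)r$ for some $\varepsilon>0$. Hence $|S|\le(1-\varepsilon)\kappa\sqrt{2\ell}$ with probability $1-O(1/\ell)$. By Lemma 1(b), the dual test has at most one degree of freedom there.

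*Step 2: two elementary lower bounds.* Suppose only that $P_0\psi\le\alpha$. Average $Q_\theta$ over $\mu=0$, $|\delta|=r$. The likelihood ratio of this mixture against $P_0$ increases with $|X|$. By the Neyman–Pearson lemma, the average power of $\psi$ is at most that of the $\chi^2_k$-test based on $X$. By Lemma 2(a), $\psi$ has at least $k$ degrees of freedom. With Step 1, this proves (b), and (a) for $L\ge3$.

For a known $\theta$, test $P_{\kappa\mu}$ against $Q_\theta$. The Neyman–Pearson lemma bounds the power of a valid test by $\Phi(r-z_\alpha)$, and $z_\alpha^2=t_1+O(1)$. This proves the claims on the dual test in (c).

*Step 3: lower bounds for a SNP.* Write $(X,D)=R(\sin\Gamma,\cos\Gamma)$ and $\theta_\gamma=r(\sin\gamma,\cos\gamma)$. Let $Q$ be the uniform mixture of $Q_{\theta_\gamma}$ over an interval of length $w$. Put $h_0=\kappa r$, and suppose that $P_{h_0}\psi\le\alpha'$, where $\alpha\le\alpha'\le\alpha\ell$. We treat two cases together.

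- In case (i), $\psi$ is arbitrary and the interval is $|\gamma|\le r^{-1/2}$. Set $\Lambda=dQ/dP_{h_0}$ and $B=(S-h_0)^2/2$.
- In case (ii), $\psi$ is difference-based and the interval is $I$. Let $\Lambda$ be the likelihood ratio of $(X,D)$ alone, and set $B=0$.

In case (i), the factor that $S$ contributes to each likelihood ratio is $\phi(S-\kappa r\cos\gamma)/\phi(S-h_0)\le e^B$. Moreover $|\kappa r\cos\gamma-h_0|\le\kappa/2$. So in both cases $B$ has bounded mean and is independent of $R$ under each $Q_{\theta_\gamma}$.

Using $\cos\gamma\le1-2\gamma^2/\pi^2$ on $[-\pi,\pi]$, we obtain
$$\Lambda\le\frac{e^{B-r^2/2}}{w}\int_{-\pi}^{\pi}e^{rR\cos\gamma}\,d\gamma\le\frac{C_2}{wr}\,e^{rR-r^2/2+B}\qquad\text{on }\{R\ge r/2\}.$$
Splitting according to the size of $\Lambda$ gives
$$Q\psi\le\frac1r+Q\Big(\Lambda>\frac1{r\alpha'}\Big).$$
Put $\tau=2\log\big(w/(C_2\alpha')\big)$. If $R\ge r/2$ and $\Lambda>1/(r\alpha')$, then
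$$R>\frac r2+\frac{\tau}{2r}-\frac Br\ge\sqrt\tau-\frac Br .$$
Also $Q(R<r/2)\le\Phi(-r/2)$.

Apply Lemma 2(a) conditionally on $B$ when $B/r\le\sqrt\tau/2$. Otherwise bound the conditional probability by $B/r$, which then exceeds one for small $\alpha$. This yields
$$Q\psi\le\Phi(r-\sqrt\tau)+O(\ell^{-1/2}).\tag{11}$$
In case (i) we have $w=2r^{-1/2}$, so that
$$\tau=t_{3/2}-2\log(\alpha'/\alpha)+O(1).\tag{12}$$
In case (ii) with $\alpha'=\alpha$, we have $\tau=t_2+O(1)$. Taking $\alpha'=\alpha$ in both cases completes (a) and (c). ∎

*Proof of Corollary 1.* Let $\alpha'=\max(\alpha,\sup_hP_h\psi_\alpha)$. If $\alpha'>\alpha\ell$, there is nothing to prove. Otherwise compare (11), in case (i), with the assumed power at $r=\sqrt{2\ell}$. The arguments of $\Phi$ in both expressions tend to zero, so $\tau\le t_1+O(1)$. By (12),
$$2\log(\alpha'/\alpha)\ge\tfrac12\log\ell-O(1).$$
In particular, $\alpha'$ equals the size for small $\alpha$, and the claim follows. ∎

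### A.5 Proof of Theorem 3

*Construction.* Let $\psi$ be any even test. Let $\mathcal G$ be the $\sigma$-field generated by $S$ and the line spanned by $W=(X,V)$. Under $P_0$, the conditional law of $|W|$ given $\mathcal G$ has a positive density on $(0,\infty)$. Define the $\mathcal G$-measurable threshold $w^*\in[0,\infty]$ and the test $\psi^*$ by
$$P_0(|W|>w^*\mid\mathcal G)=P_0(\psi\mid\mathcal G),\qquad\psi^*=1\{|W|>w^*\}.$$
The ratio $dP_h/dP_0$ is a function of $S$, so $P_h\psi^*=P_h\psi$ for all $h$.

*Power.* The sign change $(W,S)\mapsto(-W,-S)$ preserves $P_0$, $\mathcal G$, $|W|$ and $\psi$. Hence $\psi^*$ is even as well. For $\theta\neq0$, the variable $\lambda=|\langle\vartheta,W\rangle|/|W|$ is $\mathcal G$-measurable and almost surely positive. By (3) and evenness,
$$Q_\theta(\psi^*-\psi)=e^{-|\vartheta|^2/2}\,P_0\big[(\psi^*-\psi)\cosh(\lambda|W|)\big].$$
On $\{w^*=\infty\}$ both tests vanish almost surely. On $\{w^*<\infty\}$,
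$$P_0\big[(\psi^*-\psi)\cosh(\lambda|W|)\mid\mathcal G\big]=P_0\big[(\psi^*-\psi)\{\cosh(\lambda|W|)-\cosh(\lambda w^*)\}\mid\mathcal G\big].$$
The last integrand is nonnegative. It is almost surely positive where $\psi\ne\psi^*$. So the power increases strictly at every $\theta\ne0$, unless $\psi=\psi^*$ almost everywhere.

*Strictness.* The test $\psi^*$ is invariant under $(W,S)\mapsto(-W,S)$, that is, under
$$(X,D,S)\mapsto(-X,\,-D-2\kappa S,\,S).\tag{13}$$
It remains to show that the tests in the theorem are not almost everywhere invariant under (13).

If an even difference-based test is invariant, then $\psi(x,d)=\psi(x,d+2\kappa s)$ for almost all $(x,d,s)$. It is then almost everywhere a function of $x$.

The conditional test accepts near the point $(0,0,se_1)$. At the image of this point under (13) we have $T=4\kappa^2s^2$ and $|U|=(1+b^2)s/a$. By (5), $q(|U|)\sim(1+b^2)^2\kappa^2s^2$, which is smaller than $T$ for large $s$. So the test rejects near the image, and it is not invariant.

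*The trend test.* By Step 2 of Section A.4, the trend test maximizes the average power over $\mu=0$, $|\delta|=r$, among all tests with the same rejection probability under $P_0$. It therefore cannot be strictly improved at every alternative. ∎
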